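\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\GG}{\mathscr{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Nonnegative controls and memory]{Approximate controllability by nonnegative controls under completely monotone memory: sharp threshold and minimal time bounds}
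\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Approximate controllability, evolution equation with memory, singular kernel, nonnegative control, minimal time}
\subjclass[2020]{93B05, 45K05, 45M20, 93C25}

\begin{abstract}
This work concerns the equation $w'=\A w+\kappa*\A w+\B u+f(t,w)$ in a Banach space, with controls in a convex cone. The operator $\A$ generates an analytic semigroup and has compact resolvent, $\kappa$ is nonzero, locally integrable and completely monotone, and $f$ is an integrably bounded Carath\'eodory function. Suppose that the linear system without memory is locally null controllable around a constant admissible control. We prove that approximate controllability holds in some finite time if and only if Brammer's sign condition holds at the finitely many eigenvalues of $\A$ in $[-\mu_*,\infty)$, where $\mu_*=\sup_{s>0}s/(1+\int_0^\infty e^{st}\kappa(t)\dd t)$.

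For the Dirichlet heat equation with memory in a smooth bounded domain, we also determine the minimal time up to a constant. Let $t_1$ be the first time at which the fundamental mode vanishes. It is finite exactly when the first eigenvalue exceeds $\mu_*$. Nonnegative controls on any set of positive measure give approximate controllability for $T\ge t_1+C$, and they do not for $T\le t_1$. The constant $C$ is independent of the kernel. A similar theorem holds for the linear equation with nonnegative boundary temperatures. For $\kappa(t)=\alpha e^{-\beta t}t^{\nu-1}/\Gamma(\nu)$ the threshold is computed explicitly.
\end{abstract}
\maketitle

\section{Introduction}
We study the approximate controllability of the system
\begin{equation}\label{SEq}
\left\{\begin{aligned}
w'(t)&=\A w(t)+\int_0^t\kappa(t-s)\A w(s)\dd s+\B u(t)+f(t,w(t)),\quad t\in(0,T],\\
w(0)&=\zeta,
\end{aligned}\right.
\end{equation}
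under the constraint $u(t)\in K$. Here $\W$ and $\UU$ are real Banach spaces, $\B\in\mathcal L(\UU;\W)$, and $K\subseteq\UU$ is a convex cone containing $0$. The function $f$ is an integrably bounded Carath\'eodory function, as specified in Subsection \ref{subsemi}. Two assumptions are in force throughout.
\begin{itemize}
\item[\textbf{(A)}] $\A$ generates an analytic $C_0$-semigroup on $\W$ and has compact resolvent.
\item[\textbf{(M)}] $\kappa\not\equiv0$ is completely monotone on $(0,\infty)$ and integrable on $(0,1)$.
\end{itemize}
The model kernel is
\begin{equation}\label{kernel}
\kappa(t)=\alpha e^{-\beta t}\frac{t^{\nu-1}}{\Gamma(\nu)},\qquad\alpha>0,\quad\beta\ge0,\quad0<\nu<1.
\end{equation}
It satisfies \textbf{(M)}, since a product of completely monotone functions is completely monotone. For this kernel, Arora and Ponce \cite{AP} constructed the resolvent family and gave sufficient conditions for approximate controllability with unconstrained controls.

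Equations of this kind describe heat conduction in materials with fading memory \cite{CG}, and their unconstrained controllability has been studied at length. Approximate controllability of the linear heat equation with memory was proved by Barbu and Iannelli \cite{BI} for a class of completely monotone kernels, by Halanay and Pandolfi \cite{HP} for regular kernels, and by Pandolfi \cite{Pa} for a class of singular kernels. Null controllability from a fixed region fails in general \cite{GI,HP,Pa}, which has led to the use of moving controls \cite{CZZ,WZZ}. See \cite{CCEM} for a recent survey. In these results, memory at best preserves a property of the classical heat equation.

Many actuators can supply heat but cannot remove it. In finite dimensions, Brammer \cite{Br} showed that controllability with controls in a cone $K$ amounts to the rank condition together with a sign condition: no real eigenvector $\phi$ of $\A^*$ may satisfy $\pair{\B k}{\phi}\ge0$ for all $k\in K$. For constrained problems in infinite dimensions, see \cite{So,PTZ}. The heat equation with nonnegative controls violates the sign condition at its first eigenfunction. Its solution always stays above the uncontrolled one, so it is never approximately controllable. Accordingly, the theorems of Loh\'eac, Tr\'elat and Zuazua \cite{LTZ} and of Pighin and Zuazua \cite{PZ} concern special targets, namely steady states and trajectories generated by positive controls.

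We show that memory can remove this obstruction, so that every temperature profile, including a negative one, can be approached by heating alone. We also determine when this happens. The answer depends on the kernel through the single number
\begin{equation}\label{mu}
\mu_*:=\sup_{s>0}\frac{s}{1+\int_0^\infty e^{st}\kappa(t)\dd t}\in[0,\infty),
\end{equation}
where $s/\infty=0$. The sign condition is needed only at the finitely many eigenvalues of $\A$ in $[-\mu_*,\infty)$. Together with the approximate controllability of the system without memory for controls in $\operatorname{span}K$, it characterizes the density of the states that the linear system reaches from zero in free time. If the system without memory has the local null controllability property \textbf{(N)} below, it characterizes approximate controllability in some fixed finite time (Theorem \ref{thmB}).

Our second result locates that time. Consider the Dirichlet Laplacian in a smooth bounded domain $\Omega$, with first eigenvalue $\lambda_1$, and nonnegative controls on a set $\omega\subseteq\Omega$ of positive measure. Let $t_1\in(0,\infty]$ be the first zero of the solution of the scalar equation
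\[
g'=-\lambda_1(g+\kappa*g),\qquad g(0)=1.
\]
Then $t_1<\infty$ if and only if $\lambda_1>\mu_*$, and the minimal time of approximate controllability satisfies
\[
t_1\le T_{\min}\le t_1+C(\Omega,\omega),
\]
with \emph{one constant for all kernels satisfying} \textbf{(M)} (Theorems \ref{thmT} and \ref{thmheat}). Integrably bounded nonlinearities do not change $T_{\min}$ (Theorem \ref{thmS}). Theorem \ref{thmbd} is the analogue for the linear equation with boundary control. For the kernel \eqref{kernel}, the condition $\lambda_1>\mu_*$ reads
\[
\alpha\lambda_1>\frac{\nu^\nu}{(1+\nu)^{1+\nu}}\,(\beta-\lambda_1)_+^{1+\nu}.
\]
In particular, an arbitrarily weak memory suffices when $\beta\le\lambda_1$. We know of no earlier result on \eqref{SEq} with sign-constrained controls.

The proofs rest on a positivity principle (Lemma \ref{lempos}). It allows us to use the null controllability of the equation without memory, although \eqref{SEq} need not have that property. It runs in the direction opposite to the subordination principle of Pr\"uss \cite[Section 4]{Pr}. Several ideas are borrowed. The scalar solutions of Section \ref{secres} are scale functions of a spectrally negative L\'evy process, and the role of their first zeros is familiar from the work of Bertoin \cite{Be} and Pistorius \cite{Pi}. This interpretation suggested Lemmas \ref{lempos}, \ref{lemscalar} and \ref{lemV}, although our proofs are analytic. Lemma \ref{lemosc} is an oscillation criterion of classical type \cite{LPS}, and Proposition \ref{prozero} uses a device from the oscillation theory of delay equations \cite{GL}. Correcting a positive control by a small null control is the method of \cite{LTZ,PZ}, and the fixed point argument is in the spirit of Seidman \cite{Se}.

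We write $\pair{\cdot}{\cdot}$ for the pairing of $\W$ with $\W^*$, $*$ for convolution on $[0,\infty)$, and a hat for the Laplace transform. Spectral notions refer to the complexification of $\W$.

\section{Resolvent family and positivity}\label{secres}
By Bernstein's theorem, $\kappa$ is nonincreasing and
\begin{equation}\label{low}
\kappa(t)\ge c_0e^{-\xi_0t}\quad\text{for some }c_0,\xi_0>0.
\end{equation}
In particular $\mu_*\le\xi_0$. Let $r$ be the resolvent kernel of $\kappa$, defined by $r+\kappa*r=\kappa$. It is known that $r$ is completely monotone and $\int_0^\infty r\le1$, see \cite[Chapter 5, Theorem 3.1]{GLS}. Thus
\begin{equation}\label{rho}
r(t)=\int_{(0,\infty)}e^{-\xi t}\rho(\mathrm d\xi),\qquad\int_{(0,\infty)}\xi^{-1}\rho(\mathrm d\xi)\le1,
\end{equation}
for a nonzero measure $\rho\ge0$. The function $\Pi:=-r'$ is positive and decreasing, and $\int_0^\infty y\Pi(y)\dd y\le1$. For $\operatorname{Re}z>0$ we put
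\begin{equation}\label{psi}
\psi(z):=\frac{z}{1+\widehat\kappa(z)}=z(1-\widehat r(z))=z-\int_0^\infty(1-e^{-zy})\Pi(y)\dd y.
\end{equation}
We call $r$ \emph{regular} if it is smooth up to $t=0$. The kernels $r_n:=r(\cdot+1/n)$ are regular, satisfy \eqref{rho} with the measures $e^{-\xi/n}\rho$, and converge to $r$ in $\mathrm L^1(0,\infty)$.

\begin{lem}\label{lemres}
For $j\in\{0,1\}$ there is a strongly continuous, exponentially bounded family $(\GG_j(t))_{t\ge0}$ in $\mathcal L(\W)$ with $\GG_j(0)=\I$ and
\begin{equation}\label{Gj}
\widehat{\GG}_j(z)=(1-j\widehat r(z))(\psi(z)-\A)^{-1}
\end{equation}
for large $\operatorname{Re}z$. It has the following properties.
\begin{itemize}
\item[(a)] $\GG_j(t)$ commutes with $e^{s\A}$. For $t>0$ it is compact and depends analytically on $t$.
\item[(b)] The families built from $r_n$ converge to $\GG_j$ in $\mathcal L(\W)$, uniformly on bounded intervals.
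\item[(c)] If $\pair{\GG_j(\cdot)x}{\phi}$ vanishes on a nonempty open interval, then $\pair{e^{s\A}x}{\phi}=0$ for all $s\ge0$. Conversely, the latter condition implies $\pair{\GG_j(\cdot)x}{\phi}\equiv0$.
\end{itemize}
\end{lem}
\begin{proof}
We have $\widehat r(z)=\int(z+\xi)^{-1}\rho(\mathrm d\xi)$, and $|z+\xi|\ge(|z|+\xi)/3$ for $|\arg z|\le3\pi/4$. Hence, in this sector, $\widehat r$ and $\widehat r_n$ tend to zero as $|z|\to\infty$, uniformly in $n$, and $|\widehat r-\widehat r_n|\le3\|r-r_n\|_{\mathrm L^1}$.

By \textbf{(A)}, the right-hand side of \eqref{Gj} is therefore analytic and bounded by $C/|z|$ in a shifted sector of half-angle larger than $\pi/2$. Its product with $z$ tends strongly to $\I$ as $z\to+\infty$. By the resolvent identity, replacing $r$ by $r_n$ changes it by at most $C\|r-r_n\|_{\mathrm L^1}/|z|$. Laplace inversion on sectors \cite[Section 2.6]{ABHN} now gives the family, its analyticity and (b). The inversion integral converges in norm for $t>0$, which gives the rest of (a). Finally, (c) follows from analyticity and \eqref{Gj}, since $\psi(z)\to+\infty$ as $z\to+\infty$.
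\end{proof}

Since $\widehat\GG_1(z)=(z-(1+\widehat\kappa(z))\A)^{-1}$, the family $\GG:=\GG_1$ is the resolvent family of \eqref{SEq}, as in \cite{AP,Pr}. The family $\GG_0=\GG+\kappa*\GG$ will serve for boundary control.

\begin{lem}\label{lempos}
Let $x\in\W$, $\phi\in\W^*$, and put $v(t,s)=\pair{e^{s\A}\GG_j(t)x}{\phi}$ on the triangle $\triangle=\{t,s\ge0,\ t+s\le T\}$.
\begin{itemize}
\item[(a)] If $v(\cdot,0)\ge0$ on $[0,T]$, then $v\ge0$ on $\triangle$.
\item[(b)] If $j=1$ and $v(\cdot,0)$ is nonincreasing on $[0,T]$, then $v(\cdot,s)$ is nonincreasing on $[0,T-s]$ for every $s\in[0,T]$.
\end{itemize}
\end{lem}
\begin{proof}
\textbf{Step (1):} Let $r$ be regular and $c=r(0)$. Then $\psi(z)=z-c+\widehat\Pi(z)$. By \eqref{Gj}, $\GG_j(\cdot)x$ is a mild solution of
\begin{equation}\label{reg}
y'=(\A+c)y-\mathcal Jy,\qquad(\mathcal Jy)(t):=jr(t)y(0)+(\Pi*y)(t).
\end{equation}
Variation of constants between $t$ and $t+s$ gives, with $F=v(\cdot,0)$,
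\begin{equation}\label{fix}
v(t,s)=e^{-cs}F(t+s)+\int_0^se^{-c\sigma}\big[\mathcal Jv(\cdot,s-\sigma)\big](t+\sigma)\dd\sigma.
\end{equation}
The operator $\mathcal J$ is positive, and its norm for the supremum norm is at most $c$. Thus, for any $F\in C[0,T]$, the right-hand side of \eqref{fix} defines a contraction of $C(\triangle)$ with constant $1-e^{-cT}$. Its fixed point $\mathcal PF$ is linear in $F$. The contraction preserves the ball of radius $\|F\|_\infty$, and it preserves nonnegativity if $F\ge0$. Hence $\mathcal P$ is positive and $\|\mathcal P\|\le1$.

If $j=1$, then $(\mathcal Jy)(t)=\int_0^\infty\Pi(\eta)y((t-\eta)_+)\dd\eta$, so $\mathcal J$ preserves nonincreasing functions. In that case $\mathcal PF$ is nonincreasing in $t$ whenever $F$ is.

\smallskip\noindent\textbf{Step (2):} For general $r$, let $v_n,F_n,\mathcal P_n$ correspond to $r_n$. By Lemma \ref{lemres}(b), $F_n\to F$ and $\mathcal P_nF_n=v_n\to v$ uniformly. Since $\|\mathcal P_n\|\le1$, we obtain $v=\lim\mathcal P_nF$. Both assertions follow.
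\end{proof}

For $m\in\mathbb R$, let $g_j=g_j(\cdot\,;m)$ be the family $\GG_j$ for $\W=\mathbb R$ and $\A=-m$. We also write $g=g_1$ and $h=g_0$, so that
\begin{equation}\label{gh}
g(0)=h(0)=1,\qquad g'=-mh,\qquad h=g+\kappa*g,\qquad g=h-r*h.
\end{equation}
Let $t_j=t_j(m)\in(0,\infty]$ be the first positive zero of $g_j$. We extend $g_j$ by the constant value $j$ to $(-\infty,0)$.

\begin{lem}\label{lemscalar}
Let $m>0$ and $j\in\{0,1\}$.
\begin{itemize}
\item[(a)] $g$ is log-concave on $(-\infty,t_1)$, and $h$ is log-concave on $[0,t_0)$.
\item[(b)] For $b,y\ge0$,
\begin{equation}\label{add}
g_j(b+y)=h(y)g_j(b)-\int_0^\infty\!\!\int_0^yh(y-\sigma)\Pi(\sigma+\eta)g_j(b-\eta)\dd\sigma\dd\eta.
\end{equation}
\item[(c)] If $t_1=\infty$, then $t_0=\infty$. Otherwise $t_1<t_0\le2t_1$, and $g_j<0$ on $(t_j,t_j+t_0]$.
\end{itemize}
\end{lem}
\begin{proof}
By Lemma \ref{lemres}(b) and dominated convergence, it suffices to prove (a) and (b) for regular $r$. Indeed, $0\le-r_n'\le\Pi$ and $\iint\Pi(\sigma+\eta)\dd\sigma\dd\eta\le1$. For regular $r$, \eqref{reg} becomes
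\begin{equation}\label{regs}
g_j'=(c-m)g_j-jr-\Pi*g_j.
\end{equation}
On $[0,t_j)$ put $\ell=-g_j'/g_j=m-c+(jr+\Pi*g_j)/g_j$. Differentiation gives
\[
g_j(t)\ell'(t)=(1-j)\Pi(t)+jr(t)\ell(t)+\int_0^t\Pi(y)g_j(t-y)\big(\ell(t)-\ell(t-y)\big)\dd y.
\]
Note that $\ell(0)=m>0$ if $j=1$. The right-hand side is therefore positive at $t=0$, and it stays positive as long as $\ell$ is increasing. Hence $\ell'>0$ on $[0,t_j)$, which proves (a).

By \eqref{regs}, the function $y\mapsto g_j(b+y)$ solves the equation of $h$ with initial value $g_j(b)$ and the additional source $-\int_0^\infty\Pi(y+\eta)g_j(b-\eta)\dd\eta$. Variation of constants gives (b).

We return to general $r$. From $h=g+\kappa*g$ we see that $h(t)>0$ for all finite $t\in[0,t_1]$. Suppose $t_1<\infty$ and put $H(\xi)=\int_0^{t_1}e^{-\xi\sigma}h(t_1-\sigma)\dd\sigma$. Then $h(t_1)=(r*h)(t_1)=\int H\dd\rho$. Formula \eqref{add} with $j=0$ and $b=y=t_1$, the Cauchy--Schwarz inequality and \eqref{rho} give
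\[
h(2t_1)=\Big(\int H\dd\rho\Big)^2-\int\xi H^2\dd\rho\le0.
\]
So $t_0\le2t_1$. The last assertion follows from \eqref{add} with $b=t_j$.
\end{proof}

\begin{lem}\label{lemosc}
For $m\in\mathbb R$, we have $t_1(m)<\infty$ if and only if $m>\mu_*$.
\end{lem}
\begin{proof}
If $m\le0$, then $g\ge1$. Let $0<m<\mu_*$ and choose $s>0$ with $m(1+\int_0^\infty e^{st}\kappa\dd t)<s$. Then $s<\xi_0$ by \eqref{low}. The function $y=e^{st}g$ satisfies $y'=(s-m)y-m(e^{s\cdot}\kappa)*y$. Thus $y'(0)>0$, and $y'(t)>0$ whenever $y$ is increasing on $[0,t]$. It follows that $y\ge1$, so $g(t)\ge e^{-\xi_0t}$. By continuity in $m$, this also holds for $m=\mu_*$.

Conversely, let $m>0$. If $t\ge0$ and $t+1\le t_1$, then \eqref{gh} gives
\begin{equation}\label{tail}
g(t)\ge m\int_t^{t+1}(\kappa*g)(\sigma)\dd\sigma\ge m\kappa(t+1)\int_0^tg(\sigma)\dd\sigma.
\end{equation}
Suppose $t_1=\infty$. By Lemma \ref{lemscalar}(a), $-g'/g$ increases to a limit $s\ge m$, which is finite by \eqref{tail} and \eqref{low}. Apply Fatou's lemma to
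\[
-\frac{g'(t)}{g(t)}=m\Big(1+\int_0^t\kappa(y)\frac{g(t-y)}{g(t)}\dd y\Big).
\]
This yields $s\ge m(1+\int_0^\infty e^{sy}\kappa(y)\dd y)$, so $m\le\mu_*$.
\end{proof}

For $m>\mu_*$ and $\delta\ge0$, we introduce the continuous nonnegative function
\begin{equation}\label{U}
U(y):=e^{-\delta y}h(y;m)\mathbf 1_{[0,t_0(m)]}(y),\qquad y\ge0.
\end{equation}
It will be the time profile of an admissible control. The next two results give the properties of $U$ that we need.

\begin{lem}\label{lemV}
Let $m>\mu_*$, $\delta\ge0$, $a\ge t_j(m)$, and $\mathrm V:=\int_0^aU(a-t)\GG_j(t)\dd t$. There is a finite measure $\varrho\ge0$ on $[0,a]$ such that
\[
\mathrm V(\A+m+\delta)x=\int_{[0,a]}\GG_j(t)x\,\varrho(\mathrm dt),\qquad x\in D(\A).
\]
\end{lem}
\begin{proof}
The function $N:=U-r*U+(m+\delta)\,1*U$ is continuous, and $N(0)=1$. We claim that it is nondecreasing. On $[t_0,\infty)$ this holds because $U$ vanishes there and $r$ is decreasing. Put $\Pi_\delta(y)=(1-e^{-\delta y})\Pi(y)$, which is integrable, and $U_0(y)=e^{-\delta y}h(y)$. By \eqref{psi} and \eqref{Gj},
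\[
\psi(z)+\delta=\psi(z+\delta)+\widehat\Pi_\delta(z),\qquad\widehat U_0(z)=(\psi(z+\delta)+m)^{-1}.
\]
Hence $(\psi+m+\delta)\widehat U_0=1+\widehat\Pi_\delta\widehat U_0$. Since $U=U_0$ on $[0,t_0]$, we get $N=1+1*\Pi_\delta*U$ on that interval. The claim follows.

We have $z\widehat N=(\psi+m+\delta)\widehat U$, so \eqref{Gj} gives
\[
\widehat U\widehat\GG_j(\A+m+\delta)x=z\widehat N\widehat\GG_jx-(1-j\widehat r)\widehat Ux.
\]
Inverting the transform, we obtain
\[
\mathrm V(\A+m+\delta)x=\GG_j(a)x+\int_{(0,a]}\GG_j(a-y)x\dd N(y)+\big(j(r*U)(a)-U(a)\big)x.
\]
The last coefficient is nonnegative if $a\ge t_0$, since then $U(a)=0$. Otherwise $j=1$ and $t_1\le a<t_0$. In that case $g(a)\le0$, and $(r*U)(a)\ge e^{-\delta a}(r*h)(a)=e^{-\delta a}(h(a)-g(a))\ge U(a)$.
\end{proof}

The following estimate contains no constant that depends on $\kappa$. It is the source of the uniformity in Theorem \ref{thmT}.

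\begin{pro}\label{prozero}
Let $m>\mu_*$, $0<\delta\le m$ and $j\in\{0,1\}$. There exists $a\in[t_j,t_j+40/\delta]$ such that $(U*g_j)(a)=0$.
\end{pro}
\begin{proof}
Put $d=4/\delta$. Since $(U*g_j)(t_j)>0$, it suffices to find $a\in[t_j,t_j+10d]$ with $(U*g_j)(a)\le0$. If $t_0\le10d$, then $a=t_j+t_0$ works by Lemma \ref{lemscalar}(c). So we assume $t_0>10d$. The same lemma then gives $t_j\ge t_1>5d$.

Set $\theta=-h'(2d)/h(2d)$. We have $\theta>0$: otherwise log-concavity gives $h\ge1$ on $[0,2d]$, and then $g(2d)\le1-2dm<0$. Define
\[
v(t)=e^{\theta t}g_j(t),\qquad\widetilde h(t)=e^{\theta t}h(t),\qquad\Lambda(b)=-\frac{v'(b+2d)}{v(b)}.
\]
The log-concave function $\widetilde h$ attains its maximum over $[0,t_0]$ at $2d$.

\smallskip\noindent\textbf{Step (1):} We show that $\Lambda$ is nonnegative and nondecreasing on $[0,t_j)$. For $0\le b<t_j$ and $0<y<t_0$, formula \eqref{add} reads
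\[
\frac{g_j(b+y)}{h(y)g_j(b)}=1-\int_0^\infty\Big[\int_0^y\frac{h(y-\sigma)}{h(y)}\Pi(\sigma+\eta)\dd\sigma\Big]\frac{g_j(b-\eta)}{g_j(b)}\dd\eta.
\]
By Lemma \ref{lemscalar}(a), the bracket is nondecreasing in $y$, and the last quotient is nonnegative and nondecreasing in $b$. Taking difference quotients in $y$, we see that $-\partial_y$ of the left-hand side is nonnegative and nondecreasing in $b$. At $y=2d$ it equals $e^{-2d\theta}\Lambda(b)/h(2d)$. This proves the assertion. In particular,
\begin{equation}\label{mono}
v\text{ is nonincreasing on }[2d,t_j+2d].
\end{equation}

If $j=1$ and $-2d\le b\le0$, then $\Lambda(b)=e^{2d\theta}(mh-\theta g)(b+2d)$, where $v'(0)$ means the right derivative. On $(0,2d]$ we have $(mh-\theta g)'=m(h'+\theta h)\ge0$. Thus, for $j=1$, $\Lambda$ is nondecreasing on all of $[-2d,t_1)$.

\smallskip\noindent\textbf{Step (2):} Let $s_1<t_j$ maximize $e^{t/(2d)}v(t)$ over $[0,t_j]$. If $j=0$, then $s_1\ge2d$. If $j=1$, then $s_1$ is also a maximizer over $(-\infty,t_1]$, since $\theta>0$. In both cases $-v'(s_1)\ge v(s_1)/(2d)$ and $0<v(s_1-2d)\le e\,v(s_1)$. Hence $\Lambda(s_1-2d)\ge1/(2ed)$, and Step (1) gives the delay inequality
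\[
-v'(t)\ge\frac{v(t-2d)}{2ed},\qquad s_1\le t<t_j+2d.
\]
Put $v_*=v(t_j-d)>0$. Integrating over $[t_j,t_j+d]$ and using \eqref{mono}, we find
\begin{equation}\label{neg}
v\le-\frac{v_*}{2e}\quad\text{on }[t_j+d,t_j+2d].
\end{equation}
If $s_1\le t_j-d$, integration over $[t_j-d,t_j]$ gives in the same way $v(t_j-2d)\le2e\,v_*$. If $s_1>t_j-d$, this inequality holds because $e^{t/(2d)}v(t)$ is log-concave, hence nondecreasing on $[0,s_1]$. Log-concavity now implies
\begin{equation}\label{ratio}
v(t-d)\le2e\,v(t),\qquad d\le t\le t_j-d.
\end{equation}
Iterating \eqref{ratio}, and using \eqref{mono} on $[t_j-2d,t_j]$, we obtain
\begin{equation}\label{pos}
v(t_j-y)\le(2e)^{y/d}v_*,\qquad0\le y\le t_j.
\end{equation}
The quotient $\widetilde h/v$ equals $1$ if $j=0$ and $-g'/(mg)$ if $j=1$, so it is nondecreasing on $[0,t_1)$. With \eqref{mono} and \eqref{ratio}, this gives
\begin{equation}\label{hlow}
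\widetilde h(y)\ge\widetilde h(2d)\frac{v(3d)}{v(2d)}\ge\frac{\widetilde h(2d)}{2e},\qquad2d\le y\le3d.
\end{equation}

\smallskip\noindent\textbf{Step (3):} Take $a=t_j+4d$. Then
\[
e^{\theta a}(U*g_j)(a)=\int_0^{\min\{a,t_0\}}e^{-\delta y}\,\widetilde h(y)\,v(a-y)\dd y.
\]
The integrand is nonpositive on $[0,4d]$ by Lemma \ref{lemscalar}(c). On $[2d,3d]$ we use \eqref{neg} and \eqref{hlow}. For $y\ge4d$ we use \eqref{pos} and $\widetilde h\le\widetilde h(2d)$. Since $\delta d=4$, the integral is at most
\[
d\,\widetilde h(2d)\,v_*\Big(-\frac{e^{-12}}{(2e)^2}+\frac{e^{-16}}{4-\log(2e)}\Big)<0.\qedhere
\]
\end{proof}

\section{Constrained controllability of systems}
A control $u\in\mathrm L^2(0,T;\UU)$ is \emph{admissible} if $u(t)\in K$ almost everywhere. A \emph{mild solution} of \eqref{SEq} is a function $w\in C([0,T];\W)$ with
\[
w(t)=\GG(t)\zeta+\int_0^t\GG(t-s)\big[\B u(s)+f(s,w(s))\big]\dd s.
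\]
By the \emph{linear system} we mean \eqref{SEq} with $f=0$.

\begin{Def}
The system \eqref{SEq} is \emph{approximately $K$-controllable at time $T$} if, for all $\zeta,\zeta_1\in\W$ and $\varepsilon>0$, there are an admissible control and a corresponding mild solution with $\|w(T)-\zeta_1\|_\W<\varepsilon$. The infimum of such times is denoted by $T_{\min}$, with $\inf\emptyset=\infty$.
\end{Def}

\subsection{Controllability cones}
Let $\mathcal R_T$ be the convex cone of the states $(\GG*\B u)(T)$ with $u$ admissible. For $j\in\{0,1\}$, put
\[
\cD_T^j:=\{\phi\in\W^*:\pair{\GG_j(t)\B k}{\phi}\ge0\text{ for all }t\in[0,T],\ k\in K\},\qquad\cD_\infty^j:=\bigcap_{T>0}\cD^j_T.
\]
A functional is nonnegative on $\mathcal R_T$ exactly when it belongs to $\cD_T^1$. By the Hahn--Banach theorem, the linear system is approximately $K$-controllable at time $T$ if and only if $\cD^1_T=\{0\}$. This property persists when $T$ increases. Likewise, $\bigcup_T\mathcal R_T$ is dense if and only if $\cD_\infty^1=\{0\}$.

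For the system without memory and $0<\sigma\le\infty$, let $\cS_\sigma$ be the closed convex cone generated by $\{e^{s\A}\B k:0\le s<\sigma,\ k\in K\}$. Lemma \ref{lempos}(a) gives
\begin{equation}\label{key}
\pair{\GG_j(t)x}{\phi}\ge0\qquad\text{for }x\in\cS_\sigma,\quad\phi\in\cD^j_T,\quad t+\sigma\le T\le\infty.
\end{equation}
The results in finite time use the following assumption, which does not involve the kernel.
\begin{itemize}
\item[\textbf{(N)}] There are $k_0\in K$ and $\tau,\varepsilon_0>0$ such that every $x$ with $\|x\|_\W\le\varepsilon_0$ is steered to $0$ at time $\tau$, along $y'=\A y+\B q$, by some $q\in\mathrm L^2(0,\tau;\UU)$ with $k_0+q(s)\in K$ almost everywhere.
\end{itemize}
For example, \textbf{(N)} holds if $K$ has an interior point and every $x$ has a null control with $\|q\|_{\mathrm L^\infty(0,\tau;\UU)}\le C\|x\|_\W$. It implies
\begin{equation}\label{N}
\int_0^\tau e^{s\A}\B k_0\dd s+e^{\tau\A}x\in\cS_\tau\qquad\text{for }\|x\|_\W\le\varepsilon_0.
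\end{equation}

\begin{lem}\label{lemN}
Assume \textbf{(N)}. Let $m\ge0$, and let $y\in\W$ satisfy $e^{\sigma(\A+m)}y\to0$ as $\sigma\to\infty$. Then, for all sufficiently large $\sigma\ge\tau$,
\[
\int_0^\sigma e^{s(\A+m)}\B k_0\dd s+e^{\sigma(\A+m)}y\in\cS_\sigma.
\]
\end{lem}
\begin{proof}
Apply \eqref{N} to $x=e^{m\tau}e^{(\sigma-\tau)(\A+m)}y$, which is small for large $\sigma$. Then add $\int_0^\sigma(e^{ms}-\mathbf 1_{[0,\tau]}(s))e^{s\A}\B k_0\dd s\in\cS_\sigma$.
\end{proof}

\begin{lem}\label{lemmain}
Let $m,\delta,a,\mathrm V$ be as in Lemma \ref{lemV}. Let $a+\sigma\le T\le\infty$, $\phi\in\cD_T^j$ and $k\in K$. Suppose that some $x\in\cS_\sigma\cap D(\A)$ satisfies
\[
\mathrm V(\A+m+\delta)x=-\mathrm V\B k.
\]
Then $\pair{e^{s\A}\B k}{\phi}=0$ for all $s\ge0$. If moreover \textbf{(N)} holds, $k=k_0$ and $T\ge\tau$, then $\phi=0$.
\end{lem}
\begin{proof}
By Lemma \ref{lemV} and \eqref{key},
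\[
\int_0^aU(a-t)\pair{\GG_j(t)\B k}{\phi}\dd t=-\int_{[0,a]}\pair{\GG_j(t)x}{\phi}\,\varrho(\mathrm dt)\le0.
\]
The integrand on the left is nonnegative, and $U>0$ near $0$. Thus $\pair{\GG_j(\cdot)\B k}{\phi}$ vanishes on an interval, and Lemma \ref{lemres}(c) gives the first assertion.

For the second, $\phi$ is nonnegative on $\cS_\tau$ by \eqref{key} with $t=0$. Then \eqref{N} shows that $\pair{e^{\tau\A}y}{\phi}\ge0$ for all small $y$, so $\phi$ annihilates the range of $e^{\tau\A}$. This range is dense, since the semigroup is analytic.
\end{proof}

\subsection{The spectral criterion}
Consider the following conditions.
\begin{itemize}
\item[\textbf{(H1)}] The span of $\{e^{s\A}\B k:s\ge0,\ k\in K\}$ is dense in $\W$.
\item[\textbf{(H2)}] If $\A^*\phi=-\lambda\phi$ for a real $\lambda\le\mu_*$, and $\pair{\B k}{\phi}\ge0$ for all $k\in K$, then $\phi=0$.
\end{itemize}

\begin{theorem}\label{thmB}
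Let \textbf{(A)} and \textbf{(M)} hold.
\begin{itemize}
\item[(a)] The set $\bigcup_{T>0}\mathcal R_T$ is dense in $\W$ if and only if \textbf{(H1)} and \textbf{(H2)} hold.
\item[(b)] Under \textbf{(N)}, the linear system is approximately $K$-controllable at some finite time if and only if \textbf{(H2)} holds.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Step (1):} If \textbf{(H1)} fails, Lemma \ref{lemres}(c) provides a nonzero element of $\cD^1_\infty$. If $\phi$ violates \textbf{(H2)}, then $\pair{\GG(t)\B k}{\phi}=g(t;\lambda)\pair{\B k}{\phi}\ge0$ by \eqref{Gj} and Lemma \ref{lemosc}. So again $\cD^1_\infty\ne\{0\}$. This proves necessity in (a) and (b). By \eqref{N} and the density of the range of $e^{\tau\A}$, \textbf{(N)} implies \textbf{(H1)}. From now on we assume \textbf{(H1)} and \textbf{(H2)}.

\smallskip\noindent\textbf{Step (2):} By \textbf{(A)}, every right half-plane contains only finitely many points of the spectrum of $\A$. Choose $m>\mu_*$ so that none has real part in $[-m,-\mu_*)$. Let $P$ be the spectral projection, of finite rank, for the part of the spectrum in $\{\operatorname{Re}z\ge-\mu_*\}$. Then $e^{s(\A+m)}$ decays exponentially on $\ker P$.

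We claim that $P$ maps the convex cone $\bigcup_{\sigma<\infty}\cS_\sigma$ onto $P\W$. Otherwise, by separation in $P\W$, the finite-dimensional closed convex cone
\[
Q=\{\phi\in P^*\W^*:\pair{e^{s\A}\B k}{\phi}\ge0\text{ for all }s\ge0,\ k\in K\}
\]
is nontrivial. It contains no line by \textbf{(H1)}, and it is invariant under the injective map $(z-\A^*)^{-1}$ for large real $z$. Brouwer's theorem, applied on a compact base of $Q$, gives an eigenvector of $\A^*$ in $Q$. Its eigenvalue is real and at least $-\mu_*$, contrary to \textbf{(H2)}.

\smallskip\noindent\textbf{Step (3):} For $k\in K$ put $x_k=-(\A+m)^{-1}\B k$. By Step (2), there are $\sigma_1<\infty$ and $y\in\cS_{\sigma_1}$ with $x_k-y\in\ker P$. For every $\sigma>0$,
\begin{equation}\label{xk}
x_k=\int_0^\sigma e^{s(\A+m)}\B k\dd s+e^{\sigma(\A+m)}(x_k-y)+e^{\sigma(\A+m)}y.
\end{equation}
The first and last terms lie in $\cS_{\sigma+\sigma_1}$, and the middle one tends to zero as $\sigma\to\infty$. Hence $x_k\in\cS_\infty$. Apply Lemma \ref{lemmain} with $j=1$, $\delta=0$, $a=t_1(m)$, $x=x_k$ and $T=\infty$. It shows that each $\phi\in\cD^1_\infty$ annihilates all the vectors $e^{s\A}\B k$. By \textbf{(H1)}, $\phi=0$. This proves (a).

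Under \textbf{(N)}, take $k=k_0$. By Lemma \ref{lemN}, the sum of the first two terms in \eqref{xk} lies in $\cS_\sigma$ for some finite $\sigma\ge\tau$. Thus $x_{k_0}\in\cS_{\sigma+\sigma_1}$, and Lemma \ref{lemmain} gives $\cD^1_T=\{0\}$ for $T=t_1(m)+\sigma+\sigma_1$.
\end{proof}

\begin{rem}
In part (b), \textbf{(N)} cannot be replaced by \textbf{(H1)}. Take $\W=\ell^2$, $\A=\operatorname{diag}(-m_n)$ with $m_n=\mu_*+\sqrt n$, $\UU=\mathbb R$, $\B1=(2^{-n})_{n\ge1}$ and $K=[0,\infty)$. Then \textbf{(H1)} and \textbf{(H2)} hold. Suppose $\cD^1_T=\{0\}$ for a finite $T$. Then no finite combination of the functions $g(\cdot\,;m_n)$ is strictly positive on $[0,T]$. By separation, a probability measure $\varrho$ on $[0,T]$ annihilates all of them. The function $m\mapsto\int g(t;m)\varrho(\mathrm dt)$ is entire of exponential type by Gronwall's inequality. It equals $1$ at $0$ and vanishes at every $m_n$, which contradicts Jensen's formula.
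\end{rem}

\subsection{The minimal time}
We now treat the situation typical of a scalar diffusion with nonnegative controls.
\begin{itemize}
\item[\textbf{(P)}] $\A$ has an algebraically simple eigenvalue $-\lambda_1<0$, and the rest of its spectrum lies in $\{\operatorname{Re}z<-\lambda_1\}$. An associated eigenvector $\phi_1$ of $\A^*$ satisfies $\pair{\B k}{\phi_1}\ge0$ for all $k\in K$.
\end{itemize}

\begin{theorem}\label{thmT}
Assume \textbf{(A)}, \textbf{(N)} and \textbf{(P)}. There is a constant $C$, depending only on $\A$, $\B$ and $K$, such that for every kernel satisfying \textbf{(M)}, for $j\in\{0,1\}$ and for $0<T<\infty$,
\[
\cD_T^j\ne\{0\}\quad\text{if }T\le t_j(\lambda_1),\qquad\cD_T^j=\{0\}\quad\text{if }T\ge t_j(\lambda_1)+C.
\]
In particular, the linear system satisfies $t_1(\lambda_1)\le T_{\min}\le t_1(\lambda_1)+C$, and $T_{\min}<\infty$ if and only if $\lambda_1>\mu_*$.
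\end{theorem}
\begin{proof}
If $T\le t_j(\lambda_1)$, then $\phi_1\in\cD^j_T$, because $\pair{\GG_j(t)\B k}{\phi_1}=g_j(t;\lambda_1)\pair{\B k}{\phi_1}$.

\smallskip\noindent\textbf{Step (1):} This step does not involve the kernel. Choose $\delta\in(0,\lambda_1]$ so that the rest of the spectrum lies in $\{\operatorname{Re}z<-\lambda_1-\delta\}$. Let $P$ be the spectral projection for $-\lambda_1$, and let $e_1$ span its range. Put $\A'=\A+\lambda_1+\delta$ and $x_0=-(\A')^{-1}\B k_0$. Apply Lemma \ref{lemN} with $m=\lambda_1+\delta$ and $y=(\I-P)x_0$. It gives $\sigma\ge\tau$ such that
\[
x:=\int_0^\sigma e^{s\A'}\B k_0\dd s+e^{\sigma\A'}(\I-P)x_0=x_0-e^{\sigma\delta}Px_0\in\cS_\sigma.
\]
Thus $x\in D(\A)$ and $\A'x+\B k_0\in\mathbb Re_1$.

\smallskip\noindent\textbf{Step (2):} If $\lambda_1\le\mu_*$, then $t_j(\lambda_1)=\infty$ by Lemmas \ref{lemosc} and \ref{lemscalar}(c), and nothing remains to be proved. Otherwise, let $a$ be given by Proposition \ref{prozero} with $m=\lambda_1$, and let $\mathrm V$ be the corresponding operator of Lemma \ref{lemV}. Then $\mathrm Ve_1=(U*g_j)(a)e_1=0$, and therefore $\mathrm V\A'x=-\mathrm V\B k_0$. By Lemma \ref{lemmain}, $\cD_T^j=\{0\}$ for $T\ge a+\sigma$. The theorem follows with $C=\sigma+40/\delta$.
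\end{proof}

\subsection{Semilinear control problem}\label{subsemi}
We impose on $f:[0,\infty)\times\W\to\W$ the conditions used in \cite{AP}.
\begin{itemize}
\item[\textbf{(F1)}] $f(t,w)$ is strongly measurable in $t$ for every $w$, and continuous in $w$ for almost every $t$.
\item[\textbf{(F2)}] $\|f(t,w)\|_\W\le\gamma(t)$ for all $w$ and almost every $t$, with $\gamma\in\mathrm L^1_{\rm loc}[0,\infty)$.
\end{itemize}

\begin{theorem}\label{thmS}
Let \textbf{(A)}, \textbf{(M)}, \textbf{(F1)} and \textbf{(F2)} hold, and let $T>0$. The system \eqref{SEq} is approximately $K$-controllable at time $T$ if and only if the linear system is.
\end{theorem}
\begin{proof}
Suppose $0\ne\phi\in\cD^1_T$ and fix $\zeta$. By \textbf{(F2)}, $\pair{w(T)}{\phi}$ is bounded below, uniformly over all admissible controls and mild solutions. So the final states are not dense.

Conversely, let $\mathcal R_T$ be dense, and fix $\zeta,\zeta_1,\varepsilon$. Let $\mathcal N\subset C([0,T];\W)$ be the compact convex set of Lemma \ref{lemcomp}. By compactness, there are admissible controls $u_1,\dots,u_l$ such that the continuous functions
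\[
\chi_i(v)=\big(\varepsilon-\|\GG(T)\zeta+(\GG*\B u_i)(T)+v(T)-\zeta_1\|_\W\big)_+
\]
have a positive sum at each $v\in\mathcal N$. Put
\[
u_v=\frac{\sum_i\chi_i(v)u_i}{\sum_i\chi_i(v)},\qquad w_v=\GG(\cdot)\zeta+\GG*\B u_v+v.
\]
By convexity, $u_v$ is admissible and $\|w_v(T)-\zeta_1\|_\W<\varepsilon$. The map $v\mapsto\GG*f(\cdot,w_v(\cdot))$ sends $\mathcal N$ into itself, and it is continuous by dominated convergence. Schauder's theorem gives a fixed point $v$. Then $w_v$ is a mild solution with control $u_v$.
\end{proof}

\section{Application}
Let $\Omega\subset\mathbb R^n$ be bounded, open and connected, with smooth boundary. Let $\lambda_1>0$ be the first Dirichlet eigenvalue of $-\Delta$, and $e_1>0$ an associated eigenfunction.

\smallskip\noindent\textbf{Case 1:} \emph{Interior heating.} Let $\omega\subseteq\Omega$ have positive measure, and consider
\begin{equation}\label{heat}
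\left\{\begin{aligned}
&\partial_tw=\Delta w+\kappa*\Delta w+\mathbf 1_\omega u+f(t,w)&&\text{in }(0,T)\times\Omega,\\
&w=0\ \text{ on }(0,T)\times\partial\Omega,\qquad w(0)=\zeta,&&u\ge0.
\end{aligned}\right.
\end{equation}
Fix $1<p<\infty$. We assume that $f$ satisfies \textbf{(F1)} and \textbf{(F2)} in $\mathrm L^p(\Omega)$. The superposition operator of any bounded Carath\'eodory function is an example.

\begin{theorem}\label{thmheat}
There is a constant $C=C(\Omega,\omega,p)$ with the following property. For every kernel satisfying \textbf{(M)} and every such $f$, the system \eqref{heat} is approximately controllable in $\mathrm L^p(\Omega)$ by nonnegative controls at every time $T\ge t_1(\lambda_1)+C$, and at no time $T\le t_1(\lambda_1)$. In particular, it is so at some time if and only if $\lambda_1>\mu_*$.
\end{theorem}
\begin{proof}
Take $\W=\mathrm L^p(\Omega)$, $\UU=\mathrm L^p(\omega)$ and $K=\{k\ge0\}$. Let $\A$ be the Dirichlet Laplacian and $\B$ the extension by zero. Then \textbf{(A)} holds, and so does \textbf{(P)} with $\phi_1=e_1$. By \cite[Theorems 1 and 3]{AEWZ},
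\[
\|e^{\Delta}\phi\|_{\mathrm L^2(\Omega)}\le C\int_0^1\!\!\int_\omega|e^{s\Delta}\phi|,\qquad\phi\in\mathrm L^2(\Omega).
\]
By duality, each $x\in\mathrm L^2(\Omega)$ has a null control on $(0,1)\times\omega$ bounded by $C\|x\|_{\mathrm L^2}$. Since $e^\Delta$ maps $\mathrm L^p$ boundedly into $\mathrm L^2$, \textbf{(N)} holds with $k_0\equiv1$ and $\tau=2$. Now apply Theorems \ref{thmT} and \ref{thmS}.
\end{proof}

\noindent\textbf{Case 2:} \emph{Nonnegative boundary temperature.} Let $\Gamma_0\subseteq\partial\Omega$ be nonempty and relatively open, and consider
\begin{equation}\label{bd}
\left\{\begin{aligned}
&\partial_tw=\Delta w+\kappa*\Delta w&&\text{in }(0,T)\times\Omega,\\
&w=\mathbf 1_{\Gamma_0}u\ \text{ on }(0,T)\times\partial\Omega,\qquad w(0)=\zeta\in\mathrm L^2(\Omega),&&u\ge0.
\end{aligned}\right.
\end{equation}
Let $\UU=\mathrm L^2(\Gamma_0)$ and $K=\{k\ge0\}$. Let $\mathrm D:\UU\to\mathrm L^2(\Omega)$ be the harmonic extension with zero data off $\Gamma_0$. Let $\W$ be the dual of $\mathrm H^2(\Omega)\cap\mathrm H^1_0(\Omega)$, let $\A$ be the extension of the Dirichlet Laplacian to $\W$, and put $\B=-\A\mathrm D$. As in \cite{Pa}, \eqref{bd} is understood as $w'=\A w+\B u+\kappa*(\A w+\B u)$. Its solution is
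\[
w=\GG(\cdot)\zeta+\GG_0*\B u.
\]
By \eqref{Gj},
\begin{equation}\label{step}
\int_0^t\GG_0(s)\B k\dd s=(\I-\GG(t))\mathrm Dk.
\end{equation}
So $w(T)\in\mathrm L^2(\Omega)$ whenever $u$ is piecewise constant in time.

\begin{theorem}\label{thmbd}
There is a constant $C=C(\Omega,\Gamma_0)$ with the following property. For every kernel satisfying \textbf{(M)} and every $\zeta\in\mathrm L^2(\Omega)$, the final states of \eqref{bd} produced by nonnegative controls, piecewise constant in time, are dense in $\mathrm L^2(\Omega)$ if $T\ge t_0(\lambda_1)+C$. They are not dense if $T\le t_0(\lambda_1)$. Density holds at some time if and only if $\lambda_1>\mu_*$.
\end{theorem}
\begin{proof}
We may take $\zeta=0$. Assumption \textbf{(A)} holds in $\W$. So does \textbf{(P)}, since $\pair{\B k}{e_1}=\lambda_1\int_\Omega e_1\mathrm Dk\ge0$ for $k\ge0$. Small bounded data of the heat equation have null controls on $\Gamma_0$ with $\|q\|_{\mathrm L^\infty}\le C\|x\|_{\mathrm L^\infty}$, see \cite[Lemma 2.1]{PZ}. Since $e^\A$ maps $\W$ boundedly into $\mathrm L^\infty(\Omega)$, \textbf{(N)} holds with $k_0\equiv1$. Let $C'$ be the constant of Theorem \ref{thmT}.

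If $T\le t_0(\lambda_1)$, then $e_1\in\cD_T^0$, so all final states satisfy $\int_\Omega w(T)e_1\ge0$.

Let $T\ge t_0(\lambda_1)+C'+1$, and let $\phi\in\mathrm L^2(\Omega)$ have a nonnegative scalar product with every final state. By \eqref{step}, $t\mapsto(\GG(t)\mathrm Dk,\phi)_{\mathrm L^2}$ is nonincreasing on $[0,T]$ for each $k\ge0$. By Lemma \ref{lempos}(b) in $\mathrm L^2(\Omega)$, the same is true on $[0,T-1]$ with $e^\Delta\phi$ in place of $\phi$. Now $e^\Delta\phi\in\W^*$, so \eqref{step} gives $e^\Delta\phi\in\cD^0_{T-1}=\{0\}$. Thus $\phi=0$, and the final states are dense. The last assertion follows from Lemmas \ref{lemscalar}(c) and \ref{lemosc}.
\end{proof}

For the singular kernel of \cite{AP}, both the threshold and the growth of the minimal time can be computed.

\begin{cor}\label{cor}
Let $\kappa$ be given by \eqref{kernel}, and put
\[
\alpha_c:=\frac{\nu^\nu}{(1+\nu)^{1+\nu}}\,\frac{(\beta-\lambda_1)_+^{1+\nu}}{\lambda_1}.
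\]
The systems \eqref{heat} and \eqref{bd} are approximately controllable by nonnegative controls at some time if and only if $\alpha>\alpha_c$. For \eqref{heat}, with all data other than $\alpha$ fixed, the following hold.
\begin{itemize}
\item[(a)] If $\beta<\lambda_1$, then as $\alpha\downarrow0$,
\[
T_{\min}=\frac{\log(1/\alpha)+(1-\nu)\log\log(1/\alpha)}{\lambda_1-\beta}+O(1).
\]
\item[(b)] If $\beta>\lambda_1$, then as $\alpha\downarrow\alpha_c$,
\[
T_{\min}=\frac{\pi}{\beta-\lambda_1}\sqrt{\frac{(1+\nu)^3\,\alpha_c}{2\nu\,(\alpha-\alpha_c)}}+O(1).
\]
\end{itemize}
\end{cor}
\begin{proof}
The integral in \eqref{mu} equals $\alpha(\beta-s)^{-\nu}$ for $s<\beta$, and is infinite otherwise. The supremum is attained. Thus $\lambda_1\le\mu_*$ exactly when $\alpha\lambda_1\le(s-\lambda_1)(\beta-s)^\nu$ for some $s\in(0,\beta)$. Maximizing in $s$, we find that this means $\alpha\le\alpha_c$. The corollary now follows from Theorems \ref{thmheat} and \ref{thmbd} and Lemma \ref{lemasy}.
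\end{proof}

\section{Concluding Remarks}
For the heat equation with completely monotone memory, the fundamental mode decides whether heating alone gives approximate controllability. If this mode never changes sign, it is an obstruction at all times. If it does, every obstruction disappears within a further time that is bounded independently of the kernel. The control region affects only this bounded term, and so it does not appear in the divergent terms of Corollary \ref{cor}. We have not determined the exact value of $T_{\min}-t_1(\lambda_1)$, nor the size of the controls. The proofs use the positivity and monotonicity of the resolvent kernel, and we make no claim for kernels that are merely nonnegative.

\appendix
\section{}
We prove here the two auxiliary facts used above.

\begin{lem}\label{lemcomp}
Let $0\le\gamma\in\mathrm L^1(0,T)$. The closure $\mathcal N$ of
\[
\{\GG*F:F\in\mathrm L^1(0,T;\W),\ \|F(t)\|_\W\le\gamma(t)\text{ a.e.}\}
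\]
in $C([0,T];\W)$ is convex and compact.
\end{lem}
\begin{proof}
Convexity is clear. For $\eta>0$, Lemma \ref{lemres}(a) gives a step function $E$, whose values are compact operators, with $E=0$ on $[0,\eta)$ and $\|E-\GG\|\le\eta$ on $[\eta,T]$. The functions $E*F$ are equicontinuous and take their values in a fixed compact set. By the Arzel\`a--Ascoli theorem they form a relatively compact set. Since $\gamma$ is integrable, $\|E*F-\GG*F\|_\infty\to0$ as $\eta\to0$, uniformly in $F$. Hence $\mathcal N$ is totally bounded.
\end{proof}

\begin{lem}\label{lemasy}
For the kernel \eqref{kernel}, the number $t_1=t_1(\lambda_1)$ has the expansions displayed in Corollary \ref{cor}(a) and (b).
\end{lem}
\begin{proof}
Write $m=\lambda_1$. The constants below do not depend on $\alpha$.

(a) On $[0,t_1]$ we have $0\le g\le e^{-mt}$. Therefore
\[
g(t)=e^{-mt}-m\,(e^{-m\cdot}*\kappa*g)(t)\ge e^{-mt}-C\alpha e^{-\beta t}(1+t)^{\nu-1}.
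\]
Thus $t_1\to\infty$ as $\alpha\to0$, the integral $\int_0^1g$ stays bounded below, and $e^{-(m-\beta)t_1}\le C\alpha t_1^{\nu-1}$. On the other hand, \eqref{tail} gives $e^{-m(t_1-1)}\ge g(t_1-1)\ge c\,\kappa(t_1)$ for small $\alpha$. Hence $(m-\beta)t_1=\log(1/\alpha)+(1-\nu)\log t_1+O(1)$, and the expansion follows.

(b) The Laplace transform of $e^{\beta t}g(t)$ is $1/F_\alpha$, where $F_\alpha(z)=z-(\beta-m)+m\alpha z^{-\nu}$. Put $z_0=\nu(\beta-m)/(1+\nu)$, so that $m\alpha_c=z_0^{1+\nu}/\nu$. Then
\[
F_{\alpha_c}(z_0)=0,\qquad F_{\alpha_c}'(z)=1-(z_0/z)^{1+\nu},\qquad F_{\alpha_c}''(z_0)=(1+\nu)/z_0.
\]
Since $\operatorname{Re}F'_{\alpha_c}>0$ for $|z|>z_0$, integration along segments shows that the double zero $z_0$ is the only zero in $\{\operatorname{Re}z\ge z_0\}$. By Rouch\'e's theorem there is $\eta\in(0,z_0)$ such that, for $\alpha$ close to $\alpha_c$, $F_\alpha$ has exactly two zeros in $\{\operatorname{Re}z\ge z_0-\eta\}$, and both tend to $z_0$. For $\alpha>\alpha_c$, Taylor's formula shows that they are $x\pm iy$, with
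\[
x=z_0+O(\varepsilon^2),\qquad y=\varepsilon+O(\varepsilon^2),\qquad\varepsilon:=z_0\sqrt{\frac{2(\alpha-\alpha_c)}{\nu(1+\nu)\alpha_c}}.
\]
Moreover, $F_\alpha'(x+iy)=i\varepsilon F_{\alpha_c}''(z_0)(1+O(\varepsilon))$.

Move the line of Laplace inversion to $\operatorname{Re}z=z_0-\eta$, using $1/F_\alpha(z)-1/z=O(|z|^{-2})$. The residue theorem gives, uniformly in $t\ge0$,
\[
e^{(\beta-x)t}g(t)=\frac{c_\alpha}{\varepsilon}\sin(yt+\vartheta_\alpha)+O(1),\qquad c_\alpha\to\frac{2z_0}{1+\nu},\quad\vartheta_\alpha=O(\varepsilon).
\]
So there is a fixed $L$ such that $g>0$ on $[L,\pi/y-L]$ and $g(\pi/y+L)<0$ for all $\alpha>\alpha_c$ close to $\alpha_c$. For $\alpha=\alpha_c$, $g$ is positive by Lemma \ref{lemosc}. By continuity, $g>0$ on $[0,L]$ for $\alpha$ close to $\alpha_c$. We conclude that $t_1=\pi/y+O(1)=\pi/\varepsilon+O(1)$, which is the stated expansion.
\end{proof}

\end{document}
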